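# Sharp Limits of Bisimulation Bounds in Multitask LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately bisimulation can certify task similarity in multitask linear quadratic regulation (LQR). Recent policy gradient guarantees use a bisimulation function to bound the distance between the cost gradients of two tasks. We show that the infimum of all such bounds is the peak distance between two gradient responses. We then study bounds certified by invariant ellipsoids, a class that contains the existing designs. For tasks with $d$ states, closed-loop stability margin at least $\delta$, and unrestricted conditioning, the best ellipsoid exceeds the peak by a worst-case factor of exact order
$$d\sqrt{\min\{d\log(2d),\ \log(2/\delta)\}}.$$
A semidefinite program attains this order. The matching lower bound holds at the multitask optimal controller of two single-input tasks, for which the peak is at most twice the true gradient distance. The existing designs can lose a factor of order $1/\delta$ with only two states. We also show that the heterogeneity assumption of the original policy gradient theorem fails for any two or more tasks, unless the initial controller is optimal for all of them. We replace it by an assumption that sufficiently similar tasks with positive definite costs satisfy from a suboptimal stabilizing start.

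## 1 Introduction

In multitask LQR, one feedback gain $K$ must serve $N\ge2$ tasks. It is usually computed by running policy gradient on the average cost:
$$J_{\rm avg}(K):=\frac1N\sum_{i=1}^N J^{(i)}(K).$$
The loss on each task is controlled by the distances between the task gradients. Stamouli, Toso, Tsiamis, Pappas, and Anderson [1] bound these distances with bisimulation functions designed by linear matrix inequalities (LMIs). In their experiments, this improves on earlier bounds by several orders of magnitude. A quadratic design was later given in [2].

In this paper, we ask how much further this approach can go. We make four contributions:

- We identify the best bound available from any bisimulation function (Theorem 1).
- We prove that an invariant ellipsoid always comes within a factor $O(\Gamma(d,\delta))$ of that bound (Theorem 2). Here $d$ is the state dimension, $\delta$ is a lower bound on the closed-loop stability margin, and
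$$\Gamma(d,\delta):=d\sqrt{\min\{d\log(2d),\ \log(2/\delta)\}}.\tag{1}$$
- For every $d$ and $\delta$, we construct two tasks on which every invariant ellipsoid loses a factor $\Omega(\Gamma(d,\delta))$ at the multitask optimum (Theorem 3). The conditioning of these tasks is not restricted. Over all margins, the worst-case loss is therefore $\Theta(d^{3/2}\sqrt{\log 2d})$.
- We show that the assumption of [1, Theorem 3] forces the initial controller to be optimal for every task (Proposition 1). We then prove a version that applies to nearby tasks with positive definite costs (Theorem 4).

All proofs are in Appendix A. We first review the closest work.

**Policy Gradient Methods.** Gradient dominance for one LQR task is due to [3]. The multitask analyses in [4–6] assume that the task parameters are close. The closed-loop measures of [1, 2] were introduced to avoid the conservatism of that assumption. To our knowledge, neither an approximation guarantee nor a lower bound was known for these measures.

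**Bisimulations and Invariant Ellipsoids.** Girard and Pappas [7] relate approximate bisimulation of deterministic systems to peak output distance. Theorem 1(i) adapts their idea to the definition in [1]. Bounding a peak by an invariant ellipsoid is classical [8], and our semidefinite program is the standard one for step responses [9]. For general continuous-time systems of order $n$, an example of Feron loses a factor approaching $2n-1$; see [9, Example 2]. Sharp ratios between quadratic bounds and the peaks of general matrix powers are studied in [10]. The systems compared in multitask LQR have joint order $d(d+1)$, so Feron's example suggests a loss of order $d^2$. We show that their Lyapunov structure makes the true order smaller.

**Analytic Interpolation.** We use the link between matrix powers and interpolation by absolutely convergent power series [11]. Interpolating by a Blaschke product whose zeros stay near the nodes is an idea of Earl [12]. Our lower bound combines Rudin–Shapiro signs [17] with a device of Szehr and Zarouf [13], who damp a power of a Blaschke factor to flatten its coefficients. We superpose many such functions across frequencies, degrees, and time scales.

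**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The spectral radius is $\rho(\cdot)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. A sequence $(f_t)_{t\ge0}$ is identified with $f(z)=\sum_tf_tz^t$, and $\|f\|_{H^\infty}=\sup_{|z|<1}|f(z)|$.

## 2 Problem Formulation

Task $i$ has dynamics $x_{t+1}=A^{(i)}x_t+B^{(i)}u_t$ with $x_t\in\mathbb R^d$, cost matrices $Q^{(i)}\succeq0$ and $R^{(i)}\succ0$, and initial covariance $\Sigma_0^{(i)}\succ0$. Its infinite-horizon cost under $u_t=-Kx_t$ is $J^{(i)}(K)$. As in [1], each task is assumed to have an optimal stabilizing controller $K_\star^{(i)}$. We write $\Delta_i(K)=J^{(i)}(K)-J^{(i)}(K_\star^{(i)})$.

Let $\mathcal K_{\rm stab}$ be the set of controllers that stabilize every task, and let $K_\star$ minimize $J_{\rm avg}$ over it. Policy gradient is the iteration $K_{n+1}=K_n-\alpha\nabla J_{\rm avg}(K_n)$, with $K_0\in\mathcal K_{\rm stab}$.

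For $K\in\mathcal K_{\rm stab}$, dropping the task index, define:
$$A_K=A-BK,\qquad P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_0+A_K\Sigma_KA_K^\top,$$
$$E_K=2\big((R+B^\top P_KB)K-B^\top P_KA\big).$$
By [3, Lemmas 1 and 11], we have $\nabla J^{(i)}(K)=E_K^{(i)}\Sigma_K^{(i)}$ and:
$$\|\nabla J^{(i)}(K)\|_F^2\ge\gamma_i\Delta_i(K),\qquad \gamma_i:=\frac{4\lambda_{\min}(\Sigma_0^{(i)})^2\sigma_{\min}(R^{(i)})}{\big\|\Sigma^{(i)}_{K_\star^{(i)}}\big\|}.\tag{2}$$

Fix $K$ and two tasks $i,j$. We identify pairs of symmetric $d\times d$ matrices with vectors in $\mathbb R^m$, where $m=d(d+1)$, and set:
$$F(X,X')=\big(A_K^{(i)}XA_K^{(i)\top},\,A_K^{(j)}X'A_K^{(j)\top}\big),\qquad C(X,X')=E_K^{(i)}X-E_K^{(j)}X'.$$
With $\nu=(\Sigma_0^{(i)},\Sigma_0^{(j)})$, the joint Lyapunov matrix system of [1] is:
$$\xi_{t+1}=\Phi(\xi_t):=F\xi_t+\nu,\qquad \xi_0=\nu,\qquad y_t=C\xi_t.\tag{3}$$
Its state converges to $\xi_\infty=(\Sigma_K^{(i)},\Sigma_K^{(j)})$. Hence $\|y_t\|_F$ converges to the gradient gap:
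$$g_{ij}(K):=\|\nabla J^{(i)}(K)-\nabla J^{(j)}(K)\|_F.$$
The *stability margin* of the pair is $1-\rho(A_K^{(ij)})^2$, where $A_K^{(ij)}={\rm diag}(A_K^{(i)},A_K^{(j)})$.

**Definition 1 (Bisimulation Bounds [1]).** A continuous function $V$ on pairs of positive definite matrices is a bisimulation function with rate $\lambda\in(0,1)$ if, for all such pairs $\xi$:
$$V(\xi)\ge\|C\xi\|_F,\qquad V(\Phi(\xi))\le(1-\lambda)V(\xi)+V(\nu).$$
It certifies the bound $g_{ij}(K)\le V(\nu)/\lambda$.

### 2.1 Limitations of Existing Bisimulation-Based Measures

Let $E_K^{(ij)}=[E_K^{(i)}\ \ {-E_K^{(j)}}]$. The measure of [1] is:
$$b_{ij}(K)=\inf\frac{\sqrt2\,{\rm tr}\big(M\,{\rm diag}(\Sigma_0^{(i)},\Sigma_0^{(j)})\big)}{\lambda\sqrt{\lambda_{\min}(M)}}.\tag{4}$$
The infimum is over $\lambda\in(0,1)$ and $M\succ0$ with $M\succeq E_K^{(ij)\top}E_K^{(ij)}$ and $A_K^{(ij)\top}MA_K^{(ij)}\preceq(1-\lambda)M$.

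The measure of [2, Definition IV.2] bounds the squared gap. We specialize it to LQR and restrict it to symmetric matrices, which can only lower it. Its square root is then:
$$\tilde b_{ij}(K)=\inf\Big\{\frac{\|\nu\|_M}{1-\theta}:\ \theta\in(0,1),\ M\succeq C^\top C,\ F^\top MF\preceq\theta^2M\Big\}.\tag{5}$$

Put $b_i=\frac1N\sum_{j\ne i}b_{ij}$. Given constants $\beta_i\ge1$, let $\mathcal K$ be the set of $K\in\mathcal K_{\rm stab}$ with $\Delta_i(K)\le\beta_i\Delta_i(K_0)$ for all $i$. The policy gradient guarantee [1, Theorem 3] assumes, for each $i$, that:
$$\sup_{K\in\mathcal K}b_i(K)^2\le\gamma_i\Delta_i(K_0)/6.\tag{6}$$

**Proposition 1 (No Cancellation Between Tasks).** For every $K\in\mathcal K_{\rm stab}$:
$$b_{ij}(K)\ge\sqrt2\,\big(\|\nabla J^{(i)}(K)\|_F+\|\nabla J^{(j)}(K)\|_F\big).$$
Consequently, for $N\ge2$, condition (6) fails whenever $\Delta_i(K_0)>0$.

Thus (4) never improves on the triangle inequality, even for identical tasks. To test the measures at the multitask optimum, we use the following construction.

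**Lemma 1.** Let $A$ be stable and invertible, let $\Sigma_0\succ0$, and let $E$ be a row vector. There are single-input tasks $(A,B,I,R)$ and $(A,-B,I,R)$, both with initial covariance $\Sigma_0$, such that $K_\star=0$ is the unique minimizer of $J_{\rm avg}$. Policy gradient with a small step size converges to $K_\star$ from a neighborhood of it. At $K_\star$, the output of (3) is:
$$y_t=E\Sigma_t,\qquad \Sigma_t:=\sum_{k=0}^tA^k\Sigma_0(A^\top)^k.$$

**Example 1 (One Slow Mode).** Apply Lemma 1 with $A=\sqrt{1-\delta}\,{\rm diag}(1,1/2)$, $\Sigma_0=I$, and $E=(\delta,1)$. Both entries of $y_t$ increase with $t$, and $1\le\|y_0\|\le g_{12}(K_\star)\le2$. The eigenvalue $1-\delta$ of $F$ has an eigenvector outside $\ker C$, which forces $\theta\ge1-\delta$ in (5). Hence $\tilde b_{12}(K_\star)\ge1/\delta$. By Lemma 2 below, the same holds for $b_{12}(K_\star)$.

### 2.2 Toward Optimal Measures

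These losses could come from the particular LMIs, from the use of ellipsoids, or from Definition 1 itself. The next section separates the three causes.

## 3 Optimal Bisimulation-Based Task Heterogeneity

### 3.1 Arbitrary Bisimulation Functions

Define the peak gradient discrepancy:
$$p_{ij}(K):=\sup_{t\ge0}\|y_t\|_F.$$

**Theorem 1 (The Best Bisimulation Bound).**

(i) For every $K\in\mathcal K_{\rm stab}$, the infimum of $V(\nu)/\lambda$ over all bisimulation functions and their rates equals $p_{ij}(K)$.

(ii) Let $N=2$, let $K$ be a stationary point of $J_{\rm avg}$, and let $\kappa$ be the larger of the condition numbers of $\Sigma_K^{(1)}$ and $\Sigma_K^{(2)}$. Then $p_{12}(K)\le\sqrt\kappa\,g_{12}(K)$. There are tasks with $d=2$ and arbitrarily large $\kappa$ for which $p_{12}(K_\star)\gtrsim\sqrt\kappa\,g_{12}(K_\star)>0$.

By part (ii), no bisimulation design approximates $g_{ij}$ within a factor that depends only on $d$. By part (i), the benchmark for any design is $p_{ij}$.

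### 3.2 Task Heterogeneity via Invariant Ellipsoids

**Definition 2 (Ellipsoidal Task Heterogeneity).** An ellipsoid is a set $\mathcal E=\{\xi\in\mathbb R^m:\|\xi-\xi_c\|_W\le1\}$, with any center $\xi_c$ and any $W\succeq0$. We define:
$$q_{ij}(K):=\inf\Big\{\sup_{\xi\in\mathcal E}\|C\xi\|_F:\ \mathcal E\text{ an ellipsoid},\ \nu\in\mathcal E,\ \Phi(\mathcal E)\subseteq\mathcal E\Big\}.$$

With $\zeta=\nu-\xi_\infty$, consider also the semidefinite program:
$$r_{ij}(K)^2:=\inf\{\zeta^\top M\zeta:\ M\succeq C^\top C,\ F^\top MF\preceq M\}.\tag{7}$$

**Lemma 2.** At every $K\in\mathcal K_{\rm stab}$:
$$g_{ij}\le p_{ij}\le q_{ij}\le\tilde b_{ij}\le b_{ij},\qquad r_{ij}/2\le q_{ij}\le g_{ij}+r_{ij}.$$

So both existing designs are covered by Definition 2, and (7) gives an ellipsoid that is optimal within a factor of three. We can now state our main results.

**Theorem 2 (Guarantee for Ellipsoidal Bounds).** Consider any two tasks with $d$ states and any number of inputs. If their stability margin under $K$ is at least $\delta\in(0,1)$, then:
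$$q_{ij}(K)\le g_{ij}(K)+r_{ij}(K)\lesssim\Gamma(d,\delta)\,p_{ij}(K).$$

The proof turns a dual solution of (7) into a Blaschke product of degree $m$. Its coefficients concentrate on $O(\min\{d\log 2d,\log(2/\delta)\})$ dyadic time intervals.

**Theorem 3 (Matching Lower Bound at the Multitask Optimum).** For every $d\ge1$ and $\delta\in(0,1)$, there are two single-input tasks with $d$ states and a unique multitask optimal controller $K_\star$, which locally attracts small-step policy gradient. Their stability margin under $K_\star$ is at least $\delta$, and:
$$0<p_{12}(K_\star)\le2g_{12}(K_\star),\qquad q_{12}(K_\star)\gtrsim\Gamma(d,\delta)\,p_{12}(K_\star).$$

The proof uses the fact that the eigenvalues of $F$ are products of closed-loop eigenvalues. One block of the state supplies time scales, and another supplies frequencies. The cross-covariance of the two blocks contains every combination.

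**Remark 1 (Interpretation and Scope).** The $1/\delta$ loss in Example 1 comes from the particular LMIs. The best ellipsoid loses only $O(d\sqrt{\log(2/\delta)})$, and its loss stays bounded as $\delta\to0$ with $d$ fixed. A loss of order $d$ remains in the worst case even for arbitrarily fast closed loops. On the tasks of Theorem 3, the loss is caused by the ellipsoidal shape, since general bisimulation bounds approach a value of at most $2g_{12}$.

These are statements about certificates. When the models are known, $g_{ij}$ can be computed directly from Lyapunov equations. Theorem 3 uses badly conditioned tasks, and it does not cover invariant sets other than those of Definition 2.

## 4 Policy Gradient Bounds via Optimal Ellipsoids

Put $q_i=\frac1N\sum_{j\ne i}q_{ij}$.

**Theorem 4 (Suboptimality Bounds Under a Satisfiable Assumption).** Let $Q^{(i)}\succ0$ for all $i$.

(i) Every stationary point $K$ of $J_{\rm avg}$, including $K_\star$, satisfies $\Delta_i(K)\le q_i(K)^2/\gamma_i$.

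(ii) Suppose that $\sup_{K\in\mathcal K}q_i(K)^2\le\gamma_i\Delta_i(K_0)$ for all $i$. For every sufficiently small step size, all iterates lie in $\mathcal K$, and:
$$\limsup_{n\to\infty}\Delta_i(K_n)\le\limsup_{n\to\infty}q_i(K_n)^2/\gamma_i.$$

(iii) Fix $N$, the constants $\beta_i$, a reference task with $Q\succ0$, and a controller $K_0$ that is stabilizing but not optimal for it. The assumption of (ii) holds whenever all tasks, including their initial covariances, are sufficiently close to the reference.

Parts (i) and (ii) follow the descent argument of [1, 5], and part (iii) uses Theorem 2. Replacing $q_{ij}$ by the bound of any bisimulation function lowers the right-hand sides by at most a factor $O(d^3\log 2d)$. By Theorem 3, this order is attained at $K_\star$.

## 5 Future Work

We do not know the worst-case value of $q_{ij}/p_{ij}$ when the norms and condition numbers of the task data are bounded. It would also be useful to find the degree that a polynomial certificate needs in order to approximate $p_{ij}$ within a constant factor.

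# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $P=I+A^\top PA$ and $B^\top=-\frac14EA^{-1}P^{-1}$. At $K=0$, we get $E_0^{(1)}=E/2=-E_0^{(2)}$ for every $R$. Hence $y_t=E\Sigma_t$.

Let $G(K)$ be the average state cost of the two tasks. It is nonnegative, even, smooth near $0$, and independent of $R$. Taylor's theorem near $0$, and nonnegativity elsewhere, give a constant $c$ with $G(K)\ge G(0)-c\|K\|^2$ on $\mathcal K_{\rm stab}$. Keeping only the first input cost, we obtain:
$$J_{\rm avg}(K)\ge J_{\rm avg}(0)+\big(R\lambda_{\min}(\Sigma_0)-c\big)\|K\|^2.$$
For large $R$, the point $0$ is the unique minimizer and has a positive definite Hessian. Local convergence follows. ∎

We will combine this lemma with a change of coordinates. Given a vector $w\ne0$ and $\eta>0$, let $T_\eta$ have first row $w^\top$. Let its other rows be $\eta$ times an orthonormal basis of $w^\perp$. Applying the lemma to $(T_\eta AT_\eta^{-1},\,T_\eta\Sigma_0T_\eta^\top,\,ET_\eta^{-1})$ gives:
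$$y_t=E\Sigma_tT_\eta^\top=\big(E\Sigma_tw,\ O(\eta)\big)\quad\text{as }\eta\to0,\text{ uniformly in }t.\tag{8}$$

### A.2 Proof of Proposition 1

Let $(M,\lambda)$ be feasible in (4), and let $M_i$ be the diagonal block of $M$ for task $i$. Dropping the task index on the other matrices, we have:
$$M_i\succeq E_K^\top E_K,\qquad A_K^\top M_iA_K\preceq(1-\lambda)M_i,\qquad\lambda_{\min}(M_i)\ge\lambda_{\min}(M).$$
The Lyapunov equation for $\Sigma_K$ gives ${\rm tr}(M_i\Sigma_K)\le{\rm tr}(M_i\Sigma_0)/\lambda$. Therefore:
$$\|E_K\Sigma_K\|_F\le\|M_i^{1/2}\Sigma_K\|_F\le\frac{\|M_i^{1/2}\Sigma_KM_i^{1/2}\|_F}{\sqrt{\lambda_{\min}(M)}}\le\frac{{\rm tr}(M_i\Sigma_0)}{\lambda\sqrt{\lambda_{\min}(M)}}.$$
Adding the same inequality for task $j$ proves the first claim. Together with (2), it yields:
$$b_i(K_0)^2\ge2\Big(\frac{N-1}N\Big)^2\|\nabla J^{(i)}(K_0)\|_F^2\ge\frac{\gamma_i\Delta_i(K_0)}2.$$
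Since $K_0\in\mathcal K$, this contradicts (6) when $\Delta_i(K_0)>0$. ∎

### A.3 Proof of Theorem 1

(i) For any bisimulation function, induction gives $\|y_t\|_F\le V(\xi_t)\le V(\nu)/\lambda$ for all $t$.

Conversely, fix $c>p_{ij}$ and choose $\lambda\in(0,1)$ with $\lambda c\ge p_{ij}$. Define:
$$V_0(\xi)=c+\sup_{t\ge0}(1-\lambda)^{-t}\big(\|C\Phi^t(\xi)\|_F-c\big),\qquad V=\max\{V_0,\lambda c\}.$$
We have $\|C\Phi^t(\xi)\|_F\to g_{ij}<c$ locally uniformly. The supremum is thus locally a finite maximum, so $V$ is continuous. The term $t=0$ gives $V(\xi)\ge\|C\xi\|_F$.

Shifting $t$ gives $V_0(\Phi(\xi))\le(1-\lambda)V_0(\xi)+\lambda c$, and the same inequality follows for $V$. Finally, $V_0(\nu)\le p_{ij}$, so $V(\nu)=\lambda c$. Hence $V$ is a bisimulation function with bound $c$.

(ii) At a stationary point, both gradients have norm $g_{12}/2$. For either task, its component $\Sigma_{K,t}$ of $\xi_t$ satisfies $0\preceq\Sigma_{K,t}\preceq\Sigma_K$. Hence:
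$$\|\Sigma_K^{-1}\Sigma_{K,t}\|\le\|\Sigma_K^{-1/2}\|\,\|\Sigma_K^{-1/2}\Sigma_{K,t}\Sigma_K^{-1/2}\|\,\|\Sigma_K^{1/2}\|\le\sqrt\kappa.$$
Since $E_K\Sigma_{K,t}=\nabla J(K)\,\Sigma_K^{-1}\Sigma_{K,t}$, the upper bound follows.

For the example, use (8) with $A={\rm diag}(1/2,1/4)$, $\Sigma_0=I$, $E=(1,1)$, and $w=(3/4,-15/16)^\top$. Then $E\Sigma_tw=16^{-t-1}-4^{-t-1}$. As $\eta\to0$, we have $p_{12}\ge3/16$, $0<g_{12}\lesssim\eta$, and $\kappa\asymp\eta^{-2}$. ∎

### A.4 Proof of Lemma 2

Every admissible ellipsoid contains the trajectory of (3), so $g_{ij}\le p_{ij}\le q_{ij}$. If $(M,\theta)$ is feasible in (5) and $c>\|\nu\|_M/(1-\theta)$, then $\{\|\xi\|_M\le c\}$ is admissible with bound at most $c$. Hence $q_{ij}\le\tilde b_{ij}$.

Next, let $(M,\lambda)$ be feasible in (4). For $\xi=(X,X')$ and $Z={\rm diag}(X,X')$, define the Euclidean norm:
$$\|\xi\|_*=\sqrt{2/\lambda_{\min}(M)}\;\|M^{1/2}ZM^{1/2}\|_F.$$
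Then $\|C\xi\|_F\le\sqrt2\|E_K^{(ij)}Z\|_F\le\sqrt2\|M^{1/2}Z\|_F\le\|\xi\|_*$. Since $\|M^{1/2}A_K^{(ij)}M^{-1/2}\|^2\le1-\lambda$, we also have $\|F\xi\|_*\le(1-\lambda)\|\xi\|_*$. Thus $\tilde b_{ij}\le\|\nu\|_*/\lambda$. This is at most the objective in (4), because the trace of a positive semidefinite matrix bounds its Frobenius norm.

If $M$ is feasible in (7) and $c>\|\zeta\|_M$, then $\{\|\xi-\xi_\infty\|_M\le c\}$ is admissible with bound at most $g_{ij}+c$. Hence $q_{ij}\le g_{ij}+r_{ij}$.

Conversely, let $\mathcal E=\{\|\xi-\xi_c\|_W\le1\}$ be admissible with bound $c$, and let $\|x\|_W\le1$. The points $\xi_c\pm x$ and $\Phi(\xi_c)\pm Fx$ lie in $\mathcal E$. Taking differences gives $\|Cx\|_F\le c$ and $\|Fx\|_W\le1$. So $M=c^2W$ is feasible in (7). Both $\nu$ and $\xi_\infty$ lie in $\mathcal E$, so $\|\zeta\|_W\le2$ and $r_{ij}\le2c$. ∎

### A.5 Proof of Theorem 2

For a row $c$ of $C$, let $r(c)$ be defined by (7) with $c$ in place of $C$. Adding feasible matrices for the individual rows gives:
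$$r_{ij}^2\le\sum_cr(c)^2.\tag{9}$$
Fix a row with $r(c)>0$, and put $h_t=cF^t\zeta$.

**Step 1: Duality.** The program is strictly feasible, as shown by $M=\sum_t(F^\top)^t(c^\top c+I)F^t$. Strong duality therefore gives $Z,X\succeq0$ with:
$$Z+X=\zeta\zeta^\top+FXF^\top,\qquad cZc^\top=r(c)^2.$$
We apply the standard realization argument (see [15]). Put $v=Zc^\top/r(c)$ and $G=X^{1/2}$. Then $cv=r(c)$ and $vv^\top\preceq Z$, so:
$$[v\ \ G][v\ \ G]^\top\preceq[\zeta\ \ FG][\zeta\ \ FG]^\top.$$
Hence $[v\ \ G]=[\zeta\ \ FG]U$ for some $U$ with $\|U\|\le1$. In blocks, $v=\zeta U_{11}+FGU_{21}$ and $G=\zeta U_{12}+FGU_{22}$. Iterating the second identity gives $v=f(F)\zeta$, where:
$$f(z)=U_{11}+zU_{12}(I-zU_{22})^{-1}U_{21}.$$
For $|z|<1$ and $x=(I-zU_{22})^{-1}U_{21}$, the matrix $U$ maps $(1,zx)$ to $(f(z),x)$. Thus $|f(z)|\le1$. Being rational and bounded, $f$ is analytic on the closed disk.

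**Step 2: A Blaschke interpolant.** Let $\Theta(z)=\prod_\mu\frac{z-\mu}{1-\bar\mu z}$, where $\mu$ runs over the $m$ eigenvalues of $F$. Since $|f/3|\le1/3$, there is a Blaschke product $\varphi$ of degree $m$ that agrees with $f/3$ at these points, counting multiplicity. It is obtained by running $m$ steps of the Schur algorithm and replacing the remainder by $1$ [14, Chapters I and IV].

Write $\varphi-f/3=\Theta k$. The Cayley–Hamilton theorem gives $\Theta(F)=0$, so:
$$r(c)=cf(F)\zeta=3\sum_{t\ge0}\varphi_th_t.\tag{10}$$
By Rouché's theorem, $\varphi-f/3$ has exactly $m$ zeros in the disk. Hence $k$ has none. Since $|k|\ge2/3$ on the circle, the same holds inside, and:
$$|\varphi(z)|\ge\tfrac23|\Theta(z)|-\tfrac13,\qquad|z|\le1.\tag{11}$$
Using $|1-\bar\mu z|\ge\max\{1-|\mu|,1-|z|\}$, we also have, for $|z|<1$:
$$1-|\Theta(z)|^2\le\sum_\mu\frac{(1-|\mu|^2)(1-|z|^2)}{|1-\bar\mu z|^2}\le4\sum_\mu\min\Big\{\frac{1-|z|}{1-|\mu|},\frac{1-|\mu|}{1-|z|}\Big\}.\tag{12}$$

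For $T\in\{1,2,4,\dots\}$, define $W_T=T\sum_{T\le t<2T}|\varphi_t|^2$. A finite Blaschke product satisfies $\sum_tt|\varphi_t|^2=\deg\varphi$, so:
$$\sum_TW_T\le m.\tag{13}$$

**Step 3: Localization by the dimension.** Let $\mathcal D$ be the set of numbers $1-|\theta|$, where $\theta$ is an eigenvalue of $A_K^{(ij)}$. It has at most $2d$ elements. Each $\mu$ is a product of two such eigenvalues, so $1-|\mu|\in[x,2x]$ for some $x\in\mathcal D$.

At a zero $a$ of $\varphi$, (11) gives $|\Theta(a)|\le1/2$. By (12), the number $1-|a|$ is then within a factor $12m$ of an element of $\mathcal D$. Setting $D_T=\max_{x\in\mathcal D}\min\{xT,1/(xT)\}$, we obtain:
$$\min\Big\{(1-|a|)T,\frac1{(1-|a|)T}\Big\}\le12mD_T.$$

Factor $\varphi=\varphi_{\rm s}\varphi_{\rm f}$, where $\varphi_{\rm s}$ contains the zeros with $1-|a|\le1/T$. With normalized measure on the circle:
$$\|\varphi_{\rm s}-\varphi_{\rm s}(0)\|_{L^2}^2=1-|\varphi_{\rm s}(0)|^2\le\sum_{\varphi_{\rm s}(a)=0}2(1-|a|)\le\frac{24m^2D_T}T.$$
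For the other factor, $\|\varphi_{\rm f}'\|_{L^1}\le m$ and $\|\varphi_{\rm f}'\|_{L^\infty}\le\sum_{\varphi_{\rm f}(a)=0}2/(1-|a|)\le24m^2TD_T$. Hence:
$$\sum_{t\ge T}|(\varphi_{\rm f})_t|^2\le T^{-2}\|\varphi_{\rm f}'\|_{L^2}^2\le\frac{24m^3D_T}T.$$
Since $\varphi=\varphi_{\rm s}(0)\varphi_{\rm f}+(\varphi_{\rm s}-\varphi_{\rm s}(0))\varphi_{\rm f}$, we conclude that $W_T\le96\tau_T$, where $\tau_T:=m^3D_T$.

Each $x\in\mathcal D$ accounts for $O(\log 2d)$ values of $T$ with $\tau_T\ge1$. It contributes at most two bounded geometric series to $\sum_{\tau_T<1}\sqrt{\tau_T}$, so this sum is $O(d)$. By (13), the weights $w_T=\min\{1,\sqrt{\tau_T}\}$ satisfy:
$$\sum_Tw_T\lesssim d\log(2d),\qquad\sum_T\frac{W_T}{w_T}\lesssim m.\tag{14}$$

**Step 4: Localization by the margin.** Every $\mu$ satisfies $1-|\mu|\ge\delta$. Put $\eta=\delta/(10m)$. For $1-\eta\le|z|\le1$, (12) gives $|\Theta(z)|\ge3/4$, and (11) gives $|\varphi(z)|\ge1/6$.

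By the reflection identity $\varphi(z)=1/\overline{\varphi(1/\bar z)}$, the function $\varphi$ is analytic and bounded by $6$ on $|z|\le1/(1-\eta)$. Parseval's identity on that circle gives $W_T\le36Te^{-2\eta T}\le36/(\eta^2T)$. On the unit circle, it gives $W_T\le T$. Thus:
$$W_T\lesssim m\tau_T',\qquad\tau_T':=\min\{T/m,\ m/(\delta^2T)\}.$$
We have $\tau_T'\ge1$ only when $m\le T\le m/\delta^2$, and $\sum_{\tau_T'<1}\sqrt{\tau_T'}\lesssim1$. So the weights $w_T=\min\{1,\sqrt{\tau_T'}\}$ satisfy:
$$\sum_Tw_T\lesssim\log(2/\delta),\qquad\sum_T\frac{W_T}{w_T}\lesssim m.\tag{15}$$

**Step 5: Summation.** Use either family of weights. Apply the Cauchy–Schwarz inequality to (10), first within each dyadic interval and then across intervals:
$$r(c)^2\lesssim h_0^2+m\sum_T\frac{w_T}T\sum_{T\le t<2T}h_t^2.$$
The weights do not depend on the row $c$. Moreover, $\sum_c(cF^t\zeta)^2=\|y_t-C\xi_\infty\|_F^2\le4p_{ij}^2$. By (9), (14), and (15), we get $r_{ij}^2\lesssim\Gamma(d,\delta)^2p_{ij}^2$. Lemma 2 completes the proof. ∎

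### A.6 Proof of Theorem 3

We use three classical results:

- *Von Neumann's inequality* [15]. If $F$ is a contraction in a Euclidean norm and $(f_t)$ is summable, then $\|f(F)\|\le\|f\|_{H^\infty}$ in the induced norm.
- *Rudin–Shapiro signs* [17]. If $L$ is a power of two, there are signs $\sigma_1,\dots,\sigma_L$ with $|\sum_l\sigma_lz^l|\le\sqrt{2L}$ for $|z|=1$.
- *Van der Corput's lemma* [16, Chapter VIII]. Let $\chi$ be real and smooth on an interval, with $|\chi^{(k)}|\ge Y>0$. Suppose that $k=2$, or that $k=1$ and $\chi'$ is monotone. Then $|\int ae^{\mathrm i\chi}|\lesssim Y^{-1/k}(\sup|a|+\int|a'|)$ for smooth $a$.

For an integer $L\ge1$, let $u_L$ be the inverse Laplace transform of:
$$U_L(z)=\frac z{(1+z)^4}\Big(\frac{1-z}{1+z}\Big)^L.$$
For $x\ge0$, the function $u_L(x)$ is $e^{-x}$ times a real polynomial of degree at most $L+3$, and $u_L(0)=0$. The modulus $|U_L(\mathrm i\omega)|=|\omega|/(1+\omega^2)^2$ does not depend on $L$.

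**Lemma 3.** For all integers $L\ge1$ and all $x>0$:
$$|u_L(x)|\lesssim\min\{x,L/x\},\qquad\sum_{\ell\ge1}\sqrt{2^\ell L}\,|u_{2^\ell L}(x)|\lesssim1.$$

*Proof.* Fourier inversion gives $|u_L'|\lesssim\int|\omega U_L(\mathrm i\omega)|\,d\omega\lesssim1$ and $x|u_L(x)|\lesssim\int|U_L'(\mathrm i\omega)|\,d\omega\lesssim L$. This proves the first bound.

For the second, write $u_L(x)=\frac1\pi{\rm Re}\int_0^\infty ae^{\mathrm i\chi}d\omega$, where:
$$a(\omega)=\frac{\mathrm i\omega}{(1+\mathrm i\omega)^4},\qquad\chi(\omega)=\omega x-2L\arctan\omega.$$
Consider an interval $[\omega_0,2\omega_0]$ with $\omega_0\in2^{\mathbb Z}$, and put $S=1+\omega_0^2$. On this interval:
$$\sup|a|+\int|a'|\lesssim\frac{\omega_0}{S^2},\qquad\chi''\ge\frac{L\omega_0}{4S^2},\qquad x-\chi'\in\Big[\frac L{2S},\frac{2L}S\Big].$$
The case $k=2$ of van der Corput's lemma bounds the integral over the interval by $O(\sqrt{\omega_0}/(S\sqrt L))$. If $xS/L\notin[1/4,4]$, then $|\chi'|\ge L/(4S)$, and the case $k=1$ gives $O(\omega_0/(SL))$.

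Now replace $L$ by $2^\ell L$. The second estimate applies to all but at most five values of $\ell$. The interval therefore contributes $O((\sqrt{\omega_0}+\omega_0)/(1+\omega_0^2))$ to the weighted sum. This is summable over $\omega_0\in2^{\mathbb Z}$. ∎

**Lemma 4.** There is a universal $d_0$ such that the following holds for all $d\ge d_0$ and $\delta\in(0,1)$. There are multisets $\Lambda\subset\mathbb R$ and $\Lambda'=\overline{\Lambda'}\subset\mathbb C$, each of size at most $d/4$ and contained in $\{|z|^2<1-\delta\}$. There are also nonzero real summable sequences $h,f$ with $h_0=f_0=0$, such that $h$ obeys the linear recurrence with characteristic polynomial $\prod_{\theta\in\Lambda,\,\theta'\in\Lambda'}(z-\theta\theta')$, and:
$$\sum_th_tf_t\gtrsim\Gamma(d,\delta)\,\sup_t|h_t|\;\|f\|_{H^\infty}.\tag{16}$$

*Proof.* Let $\delta_0$ be a small universal constant.

Suppose first that $\delta>\delta_0$, so that $\Gamma(d,\delta)\lesssim d$. Let both multisets consist of $\lfloor d/4\rfloor$ zeros. Let $L$ be the largest power of two strictly below $\lfloor d/4\rfloor^2$. Take $h=f=(0,\sigma_1,\dots,\sigma_L,0,\dots)$ with Rudin–Shapiro signs. The recurrence holds, $\sum h_tf_t=L$, and $\|f\|_{H^\infty}\le\sqrt{2L}$. This proves (16).

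Now let $\delta\le\delta_0$.

*Parameters.* Set:
$$\varepsilon=\max\{4\delta,d^{-5}\},\qquad s=\big\lfloor\tfrac1{10}\log_2(1/\varepsilon)\big\rfloor.$$
Our choice of $\delta_0$ and $d_0$ makes $\varepsilon$ as small as needed below. Let $n\ge1$ be the largest integer with $n\le d/4$ and $\varepsilon^n\ge4\delta$. If $n>1$, then $\varepsilon=d^{-5}$. In all cases, $n\le\varepsilon^{-1/5}$ and $2^s\le\varepsilon^{-1/10}\le\sqrt d$. Either $n=\lfloor d/4\rfloor$ or $\varepsilon^{n+1}<4\delta$, so:
$$ns\gtrsim\min\{d\log(2d),\log(2/\delta)\}.\tag{17}$$
Define the positive integers:
$$a=\Big\lfloor\frac d{4n}\Big\rfloor,\qquad a'=\Big\lfloor\frac d{24s2^s}\Big\rfloor,\qquad L_\ell=aa'2^\ell\quad(1\le\ell\le s).$$

*The sequences.* Define the disjoint frequency sets:
$$\Omega_\ell=\{l2^{-s}:\ l\in\mathbb Z,\ 2^{s-\ell}\le|l|<2^{s-\ell+1}\}.$$
Assign Rudin–Shapiro signs $\sigma_\omega$ to the positive elements of each $\Omega_\ell$, and put $\sigma_{-\omega}=\sigma_\omega$. Then $\psi_\ell(t)=\sum_{\omega\in\Omega_\ell}\sigma_\omega e^{\mathrm i\omega t}$ is real, and $|\psi_\ell|\lesssim2^{(s-\ell)/2}$. Set:
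$$h_t=\sum_{k=1}^n\sum_{\ell=1}^s2^\ell u_{L_\ell}(\varepsilon^kt)\psi_\ell(t),\qquad f_t=\sum_{k=1}^n\sum_{\ell=1}^s\varepsilon^ku_{L_\ell}(\varepsilon^kt)\psi_\ell(t).$$

*The recurrence.* Let $\Lambda$ contain $\exp(-\varepsilon^k+\varepsilon^n/2)$ with multiplicity $a$, for each $1\le k\le n$. Let $\Lambda'$ contain $\exp(-\varepsilon^n/2+\mathrm i\omega)$ with multiplicity $3a'2^\ell$, for each $\ell$ and each $\omega\in\Omega_\ell$. Their sizes are $na\le d/4$ and $6a's2^s\le d/4$. All squared moduli are at most $e^{-4\delta}<1-\delta$. The product $\exp(-\varepsilon^k+\mathrm i\omega)$ occurs $3L_\ell\ge L_\ell+4$ times, so $h$ obeys the recurrence.

*The peak of $h$.* Put $\Psi(x)=\sum_{\ell\le s}\sqrt{L_\ell}\,|u_{L_\ell}(x)|$. Since $L_s\le d^2$, Lemma 3 gives $\Psi(x)\lesssim\min\{1,d^3x,d^3/x\}$. Since either $n=1$ or $\varepsilon=d^{-5}$, it follows that $\sum_k\Psi(\varepsilon^kt)\lesssim1$. Hence:
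$$\sup_t|h_t|\lesssim\sqrt{2^s/(aa')}.\tag{18}$$

*The pairing.* Index the terms of $f$ by $\iota=(k,\ell,\omega)$, with $\omega\in\Omega_\ell$, and write:
$$v_\iota(t)=\sigma_\omega\varepsilon^ku_{L_\ell}(\varepsilon^kt)e^{\mathrm i\omega t}.$$
Then $f=\sum_\iota v_\iota$ and $h=\sum_\iota2^\ell\varepsilon^{-k}v_\iota$. The number of indices is $D\le2n2^s\le2\varepsilon^{-3/10}$.

Let $\hat v_\iota(x)=\sum_tv_\iota(t)e^{-\mathrm ixt}$. For $|x|\le\pi$, Poisson summation gives:
$$\hat v_\iota(\omega+x)=\sigma_\omega\sum_{l\in\mathbb Z}U_{L_\ell}\big(\mathrm i(x+2\pi l)/\varepsilon^k\big)=\sigma_\omega U_{L_\ell}(\mathrm ix/\varepsilon^k)+O(\varepsilon^{3k}),$$
with a universal constant. Distinct frequencies are at least $2^{-s}>2\sqrt\varepsilon$ apart. So the sets
$$I_\iota=\{\omega+x:\ \varepsilon^{k+1/2}\le|x|<\varepsilon^{k-1/2}\}$$
are pairwise disjoint modulo $2\pi$. The formula for $|U_L(\mathrm i\omega)|$ shows that $|\hat v_\iota|\lesssim1$ everywhere, and that $|\hat v_\iota|\lesssim\sqrt\varepsilon$ off $I_\iota$. Over one period, it also gives:
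$$\int|\hat v_\iota|\lesssim\varepsilon^k,\qquad\int_{I_\iota^c}|\hat v_\iota|\lesssim\varepsilon^{k+1},\qquad\int|\hat v_\iota|^2\gtrsim\varepsilon^k.$$
Splitting the integral at $I_\iota$, we get $\int|\hat v_\iota\hat v_{\iota'}|\lesssim\varepsilon^{k+1/2}$ for $\iota'\ne\iota$. Since $D\sqrt\varepsilon\le2\varepsilon^{1/5}$ is small, the pointwise bounds and Parseval's identity yield:
$$\|f\|_{H^\infty}\lesssim1,\qquad\sum_th_tf_t\gtrsim\sum_\iota2^\ell=2ns2^s.$$
Combining this with (18), we obtain:
$$\frac{\sum_th_tf_t}{\sup_t|h_t|\,\|f\|_{H^\infty}}\gtrsim\sqrt{ns}\,\sqrt{na}\,\sqrt{s2^sa'}\gtrsim d\sqrt{ns}.$$
Now (17) gives (16). ∎

We turn to the theorem. Fix $\theta_0\in(0,\sqrt{1-\delta})$. If $d<d_0$, then $\Gamma(d,\delta)\lesssim1$. In that case, Lemma 1 with $A=\theta_0I$, $\Sigma_0=I$, and any $E\ne0$ gives $0<g_{12}=p_{12}\le q_{12}$, which suffices. So let $d\ge d_0$, and take the data of Lemma 4.

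**Step 1: Separating the modes.** Perturb $\Lambda'$ to a set of distinct nonzero points that is closed under conjugation. Then perturb $\Lambda$ generically within $\mathbb R\setminus\{0\}$, so that all products $\theta\theta'$ are distinct. Keep all points in $\{|z|^2<1-\delta\}$.

Replace $h$ by the solution of the perturbed recurrence with the same initial values. This solution is real. It converges uniformly to the original sequence as the perturbation vanishes, because the original companion matrix is stable. Since $f$ is summable, (16) is preserved up to a factor of two. We normalize so that $\sup_t|h_t|=1$.

Now $h_t=\sum_{\theta\in\Lambda}\theta^t\phi_\theta(t)$, where each $\phi_\theta$ is a real solution of the recurrence with roots $\Lambda'$. Let $A_1={\rm diag}(\Lambda)$, and let $A_2$ be the real companion matrix with eigenvalues $\Lambda'$. Then $\phi_\theta(t)=w_2^\top A_2^tx_\theta$ for a fixed vector $w_2$ and real vectors $x_\theta$. If $X$ has rows $x_\theta^\top$, this reads $h_t=\mathbf 1^\top A_1^tX(A_2^\top)^tw_2$.

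Append a diagonal entry $\theta_0$ to each of $A_1$ and $A_2$, a diagonal entry $2$ to $X$, and an entry $1$ to $w_2$. Append further entries $\theta_0$ to $A_1$, and zero rows to $X$, until the sizes of $A_1$ and $A_2$ sum to $d$. We then have:
$$\bar h_t:=h_t+2\theta_0^{2t}=\mathbf 1^\top A_1^tX(A_2^\top)^tw_2.$$

**Step 2: The tasks.** Put $Y=X-A_1XA_2^\top$. For $c>\|Y\|$, set:
$$A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\quad\Sigma_0=\begin{bmatrix}cI&Y\\Y^\top&cI\end{bmatrix}\succ0,\quad E=[\mathbf 1^\top\ \ 0],\quad w=\begin{bmatrix}0\\w_2\end{bmatrix}.$$
The matrix $A$ is invertible, and $\rho(A)^2<1-\delta$. The off-diagonal block of $\Sigma_t$ telescopes, which gives:
$$E\Sigma_tw=\bar h_0-\bar h_{t+1}=2-2\theta_0^{2t+2}-h_{t+1}.$$
This sequence lies in $[-1,3]$ and tends to $2$. Take the tasks in (8) with $\eta$ small. At $K_\star$, they satisfy $g_{12}\ge2$ and $p_{12}\le4$.

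**Step 3: Every ellipsoid is large.** The first coordinate of $CF^t\zeta=y_t-C\xi_\infty$ is $-\bar h_{t+1}$. Let $M$ be feasible in (7). By strict feasibility, it suffices to consider $M\succ0$. Then $F$ is a contraction for $\|\cdot\|_M$. Applying von Neumann's inequality to $f(z)/z$ gives:
$$\|f\|_{H^\infty}\|\zeta\|_M\ge\Big|\sum_{t\ge1}f_t\bar h_t\Big|\ge\sum_tf_th_t-2|f(\theta_0^2)|.$$
By (16), it follows that $r_{12}+2\gtrsim\Gamma(d,\delta)$. Lemma 2 gives $r_{12}\le2q_{12}$ and $2\le g_{12}\le q_{12}$. Therefore $3q_{12}\ge r_{12}+2\gtrsim\Gamma(d,\delta)$. Since $p_{12}\le4$, the proof is complete. ∎

### A.7 Proof of Theorem 4

The triangle inequality and Lemma 2 give $\|\nabla J^{(i)}(K)-\nabla J_{\rm avg}(K)\|_F\le q_i(K)$. Together with (2), this proves (i).

For any task and any stabilizing $K$, we have:
$$J(K)\ge\lambda_{\min}(\Sigma_0)\|P_K\|,\qquad P_K\succeq K^\top RK,\qquad\rho(A_K)^2\le1-\frac{\lambda_{\min}(Q)}{\|P_K\|}.\tag{19}$$
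Hence $\mathcal K$ is a compact subset of $\mathcal K_{\rm stab}$. Choose a compact neighborhood of $\mathcal K$ inside $\mathcal K_{\rm stab}$. For small $\alpha$, every gradient step from $\mathcal K$ stays in this neighborhood along its whole segment. We may also assume that all task Hessians there have norm at most $1/\alpha$, and that $\alpha\gamma_i\le2$.

For $K\in\mathcal K$, write $G=\nabla J_{\rm avg}(K)$ and $G_i=\nabla J^{(i)}(K)$. Then:
$$J^{(i)}(K-\alpha G)-J^{(i)}(K)\le-\alpha\langle G_i,G\rangle+\tfrac\alpha2\|G\|_F^2=-\tfrac\alpha2\|G_i\|_F^2+\tfrac\alpha2\|G_i-G\|_F^2.$$
By (2), it follows that:
$$\Delta_i(K-\alpha G)\le\Big(1-\frac{\alpha\gamma_i}2\Big)\Delta_i(K)+\frac\alpha2q_i(K)^2.$$
Under the assumption of (ii), the right-hand side is at most $\beta_i\Delta_i(K_0)$. So $\mathcal K$ is invariant, and taking the limit superior along the iterates proves (ii).

For (iii), let all tasks converge to the reference. By continuity of the stabilizing Riccati solution, $\gamma_i\Delta_i(K_0)$ has a positive limit. Choose any controllers in the corresponding sets $\mathcal K$. By (19), they are bounded, and their closed-loop spectral radii stay away from one.

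Along any convergent subsequence of these controllers, all closed-loop matrices converge to the same stable matrix. The responses $E_K^{(i)}\Sigma_{K,t}^{(i)}$ therefore converge to a common sequence, uniformly in $t$. This shows that $\sup_{\mathcal K}p_{ij}\to0$. Theorem 2 gives $\sup_{\mathcal K}q_{ij}\to0$, which proves (iii). ∎
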